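\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\WFR}{WFR}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\dist}{dist}

\title[SRNF Distance and Genus]{The Square Root Normal Field Distance and the Genus of Surfaces in High Codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

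\begin{document}

\begin{abstract}
The square root normal field (SRNF) distance between surfaces in $\R^3$ is the Wasserstein-Fisher-Rao (WFR) distance between their area measures, and by Minkowski's theorem it is blind to the genus. We show that it does detect the genus in high codimension. Consider probability measures with barycenter zero on the Grassmannian of oriented $2$-planes in $\R^n$. Let $D_n(g)$ be the worst-case WFR error in approximating them by area measures of closed oriented surfaces of genus at most $g$. Whereas $D_3(0)=0$, we prove for $n\ge519$ and $g\ge2$ that
\[
c\,g^{-1/(n-518)}\le D_n(g)\le C\,n^{3/2}g^{-1/(2n+2)},
\]
with absolute constants. We also prove that $D_n(g)$ never exceeds $1/\sqrt2$, and that it tends to this value when $n\to\infty$ and $\log g=o(n)$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
This article concerns a question shared by elastic shape analysis and geometric measure theory: what does the distribution of the tangent planes of a closed surface say about its topology? In $\R^3$ it gives no lower bound on the genus. We have two main results in high codimension. The first determines how fast the genus has to grow as a prescribed distribution is approximated more and more accurately. The second finds the exact limit of the worst-case error when the genus is subexponential in the dimension. We begin with the relevant earlier work.

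\subsection*{Background:}
The square root normal field (SRNF) of Jermyn, Kurtek, Klassen and Srivastava \cite{JKKS} represents a surface in $\R^3$ by its unit normal, weighted by the square root of the area element. Minimizing the $L^2$ distance between two such fields over reparametrizations gives a pseudo-distance between shapes, which Klassen and Michor \cite{KM} showed to be degenerate on closed surfaces. Bauer, Hartman and Klassen \cite{BHK} explained the degeneracy. They proved that for piecewise linear (PL) surfaces the SRNF distance equals the Wasserstein-Fisher-Rao (WFR) distance \cite{CPSV,LMS} between the area measures, a formula that also allows one to compare surfaces of different genus. They concluded from Minkowski's theorem that a closed polyhedral surface is at distance zero from a convex polyhedron. In \cite{HBK} the same authors extended the formula to Lipschitz surfaces and to general target manifolds. They also showed that the SRNFs of spheres in $\R^3$ are dense among all fields $q$ satisfying the closure condition $\int|q|q=0$.

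For a surface in $\R^n$ the unit normal is replaced by the oriented tangent plane, and the area measure is also called the weighted Gaussian image. Burago and Ivanov \cite{BI04} proved that the closure condition is still the only constraint: every measure that satisfies it is a limit of area measures of closed polyhedral surfaces. De Rosa, Lei and Young \cite{DLY} gave an explicit construction. Neither result controls the topology of the surfaces. Nonlinear constraints are known for surfaces that span a planar boundary curve, see \cite{BI02}, \cite[Theorem 5]{BI04} and \cite{DLY}. For closed surfaces we know of no earlier lower bound on the genus, and of no earlier proof that spheres fail to suffice.

\subsection*{Contributions:}
Let $D_n(g)$ be the largest WFR distance from a probability measure satisfying the closure condition to the area measures of closed oriented surfaces of genus at most $g$ in $\R^n$. The results just described say that $D_3(0)=0$, and that $D_n(g)\to0$ as $g\to\infty$. In Theorems \ref{thm:upper} and \ref{thm:rate} we prove
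\begin{equation}\label{eq:main1}
c\,g^{-1/(n-518)}\le D_n(g)\le C\,n^{3/2}g^{-1/(2n+2)}\qquad(n\ge519,\ g\ge2).
\end{equation}
Thus for $n\ge519$ the reduction to spheres in \cite{BHK,HBK} fails, and it still fails if spheres are replaced by surfaces of any fixed genus. The genus needed for a small error $\eps$ lies between $(c/\eps)^{n-518}$ and $(Cn^{3/2}/\eps)^{2n+2}$. The ratio of the two exponents tends to $2$ as $n$ grows.

Flat doubly covered triangles, joined by thin tubes, show that $D_n(0)\le1/\sqrt2$. This construction makes no use of the closure condition. Theorem \ref{thm:half} shows that it is nevertheless asymptotically optimal as long as $\log g=o(n)$:
\begin{equation}\label{eq:main2}
\frac12-C\Big(\frac{\log(ng)}n\Big)^{1/8}\le D_n(g)^2\le\frac12\qquad(n\ge3,\ g\ge2).
\end{equation}

Section \ref{sec:upper} contains the definitions and the upper bounds. The lower bounds are proved in Section \ref{sec:lower}, for explicit measures built from the discrete Fourier transform. We parametrize a competing surface conformally by a hyperbolic surface. An uncertainty principle then controls the oscillation of its differential at small scales. At larger scales the number of available tangent planes is limited by the hyperbolic area, and hence by the genus.

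\section{Area measures in higher codimension and the WFR distance}\label{sec:upper}
We first set up the SRNF and the WFR distance in $\R^n$. We then construct surfaces of controlled genus with a nearly prescribed area measure. Throughout, $n\ge3$, and $c,C$ are positive absolute constants that may change from line to line.

\subsection{The SRNF framework in $\R^n$}
Let $M$ be a closed, connected, oriented Riemannian $2$-manifold. A \emph{surface} is a Lipschitz map $f:M\to\R^n$ whose differential is injective almost everywhere, and its genus is that of $M$. It is \emph{PL} if it is affine on the faces of a triangulation. We identify the Grassmannian of oriented planes with the set $G_n$ of unit simple $2$-vectors in $\Lambda^2\R^n$. Given an oriented orthonormal frame $(e_1,e_2)$, put
\[
\tau_f=df(e_1)\wedge df(e_2),\qquad T_f=\tau_f/|\tau_f|,\qquad q_f=\sqrt{|\tau_f|}\;T_f .
\]
For $n=3$ the Hodge star turns $q_f$ into the usual SRNF.

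If $q\in L^2(M,\Lambda^2\R^n)$ has simple values, let $\mu_q$ be the image of $|q|^2dx$ under $q/|q|$. The \emph{area measure} of $f$ is $\mu_f=\mu_{q_f}$. We write $|\mu|$ for the total variation of a measure. A positive measure $\mu$ on $G_n$ is \emph{closed} if $\int P\,d\mu(P)=0$. Area measures are closed by Stokes' theorem.

\begin{lemma}\label{lem:PL}
Let $f$ be any Lipschitz map to $\R^n$ from a closed oriented $2$-manifold, possibly disconnected, whose components have total genus at most $g$. Then $\mu_f$ is a weak limit of area measures of PL surfaces of genus exactly $g$. If $n\ge5$, these can be chosen embedded.
\end{lemma}

\begin{proof}
By smoothing and interpolating we approximate $f$ in $W^{1,2}$ by piecewise affine maps. Then $\tau_f$ is approximated in $L^1$, and so $\mu_f$ is approximated weakly. Join the components, and add the missing handles, by tubes of arbitrarily small area. Finally, move the vertices slightly into general position.
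\end{proof}

\subsection{The WFR distance on the Grassmannian}
\begin{definition}[\cite{CPSV,LMS}]
A \emph{semi-coupling} of finite positive measures $\mu,\nu$ on $G_n$ is a pair of positive measures $(\gamma_0,\gamma_1)$ on $G_n\times G_n$ such that $\gamma_0$ has first marginal $\mu$ and $\gamma_1$ has second marginal $\nu$. We set
\begin{equation}\label{eq:WFR}
\WFR(\mu,\nu)^2=|\mu|+|\nu|-2\sup_{(\gamma_0,\gamma_1)}\int\max\{\langle P,Q\rangle,0\}\,d\sqrt{\gamma_0\gamma_1}(P,Q).
\end{equation}
\end{definition}

This is the WFR, or Hellinger-Kantorovich, distance of the unit sphere of $\Lambda^2\R^n$, restricted to measures on $G_n$. It is a metric, and it metrizes weak convergence \cite[Section 7]{LMS}. Semi-couplings on the diagonal, and ordinary couplings $\gamma$ of $\mu$ and $\nu$, give respectively
\begin{equation}\label{eq:easy}
\WFR(\mu,\nu)^2\le\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le|\mu-\nu|,\qquad \WFR(\mu,\nu)^2\le\int|P-Q|^2d\gamma .
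\end{equation}
Pushing $|q|^2dx$ and $|q'|^2dx$ forward by $(q/|q|,q'/|q'|)$ and applying the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:L2}
\WFR(\mu_q,\mu_{q'})\le\|q-q'\|_{L^2}.
\end{equation}
By \cite[Theorem 4.1]{HBK}, equality holds after taking the infimum over reparametrizations. So the identity between the SRNF and WFR distances holds in every codimension, although we will only need \eqref{eq:L2}.

\begin{definition}
Let $d_g(\mu)$ be the infimum of $\WFR(\mu_f,\mu)$ over all surfaces $f$ of genus at most $g$. Let $D_n(g)$ be the supremum of $d_g(\mu)$ over all closed probability measures $\mu$ on $G_n$.
\end{definition}

\subsection{Approximation by surfaces of bounded genus}
\begin{theorem}\label{thm:upper}
For $n\ge3$ we have $D_n(0)\le1/\sqrt2$, and $D_n(g)\le Cn^{3/2}g^{-1/(2n+2)}$ for all $g\ge1$.
\end{theorem}

\begin{remark}
The second bound is a quantitative form of the theorem of Burago and Ivanov. As in \cite{BI04,DLY}, we cut many planes with a large cube and close them up at a small cost. Here the planes are random, and they are closed up by pushing them onto a cubical grid, in the manner of Federer and Fleming \cite{FF} and of de Bruijn \cite{dB}.
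\end{remark}

\begin{proof}
Let $\mu$ be a closed probability measure, and let $\check\mu$ be its image under $P\mapsto-P$. The measure $\frac14(\mu+\check\mu)$ is a weak limit of area measures of finite unions of doubly covered triangles. Each doubly covered triangle is a sphere. The squared distance from this measure to $\mu$ is at most $1+\frac12-2\cdot\frac12=\frac12$ by \eqref{eq:easy}, so the first bound follows from Lemma \ref{lem:PL}.

For the second bound, fix $\eps\in(0,1)$ and put $R=\lceil n^3\eps^{-2}\rceil$, $\lambda=n^4\eps^{-4}$ and $\Omega=[0,R]^n$.

\medskip\noindent\textbf{Step 1 (Random polygons).}
Take a Poisson process of oriented affine planes $P+y$, $y\in P^\perp$, with intensity $\lambda\,dy\,d\mu(P)$. Consider the nonempty polygons $D=(P+y)\cap\Omega$. A sum $\sum_Dh(D)$ has mean $\lambda\iint h\,dy\,d\mu$ and variance $\lambda\iint h^2dy\,d\mu$. Write $P_{ij}$ for the coordinates of $P$. The projection of $\Omega$ to $P^\perp$ has volume $R^{n-2}\sum_{i<j}|P_{ij}|$, so the number $X_1$ of polygons satisfies
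\[
\E X_1\le\lambda nR^{n-2}.
\]

Let $\nu=(\lambda R^n)^{-1}\sum_D\area(D)\,\delta_{P(D)}$. Then $\E\nu=\mu$ by Fubini's theorem. Using a net of $S^{n-1}\times S^{n-1}$, partition $G_n$ into at most $(C_0/\eps)^{2n-2}$ Borel sets of diameter at most $\eps$, with $C_0$ absolute. Let $\mu_j,\nu_j$ be their masses. As $\area(D)\le nR^2$, the variance of $\nu_j$ is at most $nR^{2-n}\mu_j/\lambda$. Also $(\sqrt{\nu_j}-\sqrt{\mu_j})^2\le(\nu_j-\mu_j)^2/\mu_j$ if $\mu_j>0$, and $\nu_j=0$ almost surely otherwise. Hence $X_2=\sum_j(\sqrt{\nu_j}-\sqrt{\mu_j})^2$ satisfies
\[
\E X_2\le(C_0/\eps)^{2n-2}\,nR^{2-n}/\lambda\le(C_0^2/n^3)^{n-1}\eps^2\le C\eps^2 .
\]
Rescale $\mu$ on each set of the partition to have mass $\nu_j$, and then couple it with $\nu$ inside these sets. By \eqref{eq:easy},
\begin{equation}\label{eq:sample}
\WFR(\mu,\nu)\le\sqrt{X_2}+\eps\sqrt{|\nu|}.
\end{equation}

\medskip\noindent\textbf{Step 2 (Closing up).}
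We work with integer combinations of oriented affine simplices, possibly degenerate. The walls $\{x_j=m+\frac12\}$, $m\in\mathbb Z$, cut $\R^n$ into unit cubes centered at lattice points. Almost surely all polygons are in general position with respect to the walls.

A polygon $D$ has at most $2n$ vertices, and $\partial D$ crosses each of the $nR$ relevant walls at most twice. List the vertices and crossing points in cyclic order as $p_1,\dots,p_m$, where $m\le4nR$. Triangulate $D$ by coning from an interior point. Let $c_j$ be the center of the cube containing $[p_j,p_{j+1}]$, and put
\[
A(D)=\sum_j\big([p_j,p_{j+1},c_j]+[p_{j+1},c_{j+1},c_j]\big),\qquad L(D)=\sum_j[c_j,c_{j+1}].
\]
Then $\partial A(D)=\partial D-L(D)$, and each triangle of $A(D)$ has area at most $n$.

Let $\sigma\subset\Omega$ be a unit lattice square parallel to the oriented $(x_i,x_j)$-plane, $i<j$, split into two triangles. Let $\sigma^*$ be the orthogonal unit $(n-2)$-cube with the same center. Put $k_\sigma(D)=\operatorname{sign}P_{ij}$ if $D$ meets $\sigma^*$, and $k_\sigma(D)=0$ otherwise. We claim that $K(D)=\sum_\sigma k_\sigma(D)\sigma$ has boundary $L(D)$. The walls draw a line arrangement on $D$ whose interior vertices are the points $D\cap\sigma^*$. A small positive loop around such a vertex visits four cubes, whose centers trace $k_\sigma(D)\partial\sigma$. When these loops are summed, the two crossings of an edge between interior vertices cancel. An edge with one end on $\partial D$ contributes the corresponding step of $L(D)$. An edge with both ends on $\partial D$ corresponds to two steps of $L(D)$ that cancel. This proves the claim, and so
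\[
\Sigma=\sum_DD-\sum_DA(D)-\sum_\sigma\Big(\sum_Dk_\sigma(D)\Big)\sigma
\]
is a cycle.

We have $\int k_\sigma\,dy=P_{ij}\,\mathcal H^{n-2}(\sigma^*\cap\Omega)$ and $\int k_\sigma^2\,dy\le1$. Because $\mu$ is closed, $\sum_Dk_\sigma(D)$ has mean zero, and its variance is at most $\lambda$. There are at most $2n^2R^n$ squares $\sigma$, so $X_3=\sum_\sigma|\sum_Dk_\sigma(D)|$ satisfies $\E X_3\le2n^2R^n\sqrt\lambda$.

\medskip\noindent\textbf{Step 3 (Counting).}
By Markov's inequality there is an outcome in which each of $X_1,X_2,X_3,|\nu|$ is at most five times its mean. The triangles of $\Sigma$ that do not belong to the polygons then have total area at most $8n^2RX_1+X_3\le C\eps^2\lambda R^n$. The number of all triangles, with multiplicity, is at most
\[
12nRX_1+2X_3\le CnR^{n+1}\le(C_1n^3\eps^{-2})^{n+1}.
\]
Glue the triangles along pairs of cancelling edges. This gives a piecewise affine map from a closed oriented $2$-manifold, whose total genus is at most the number of triangles. Rescale it so that areas are divided by $\lambda R^n$. Its area measure is then within $C\eps^2$ of $\nu$ in total variation, and hence within WFR distance $C\eps$ of $\mu$ by \eqref{eq:easy} and \eqref{eq:sample}.

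Given $g$, take $\eps^2=C_1n^3g^{-1/(n+1)}$ and apply Lemma \ref{lem:PL}. If this $\eps$ is at least $1$, use the first bound instead.
\end{proof}

\section{The genus as an obstruction to approximation}\label{sec:lower}
This section contains the lower bounds. After stating them we prove three lemmas that both proofs rely on.

\subsection{Two families of closed measures}
Regard $\C^m$ as a subspace of $\R^n$, where $2m\le n$. For a unit vector $z\in\C^m$ let $[z]=z\wedge\ii z\in G_n$ be its complex line with the complex orientation. This $2$-vector is a real linear function of the Hermitian matrix $zz^*$. So if $z_+,z_-$ are random unit vectors with $\E z_+z_+^*=\E z_-z_-^*$, then
\begin{equation}\label{eq:law}
\mu=\tfrac12\operatorname{Law}([z_+])+\tfrac12\operatorname{Law}(-[z_-])
\end{equation}
is a closed probability measure. Let $b_1,\dots,b_N$ be the standard basis of $\C^N$, and let $U=N^{-1/2}(e^{2\pi\ii jj'/N})_{j,j'}$ be the unitary Fourier matrix. Below, $J$ is uniform in $\{1,\dots,N\}$ and $\xi$ is an independent uniform unit vector.

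\begin{example}\label{ex:sum}
Let $n\ge519$, $N=257$ and $k=\lfloor n/2\rfloor-N\ge2$. In $\C^N\oplus\C^k$ take $z_+=(b_J,\xi)/\sqrt2$ and $z_-=(Ub_J,\xi)/\sqrt2$, with $\xi\in\C^k$.
\end{example}

\begin{example}\label{ex:tensor}
Let $2Nl\le n$. In $\C^N\otimes\C^l$ take $z_+=b_J\otimes\xi$ and $z_-=Ub_J\otimes\xi$, with $\xi\in\C^l$.
\end{example}

In both examples the two covariance matrices agree, because $U$ is unitary.

\begin{theorem}\label{thm:rate}
Let $n\ge519$ and let $\mu$ be the measure \eqref{eq:law} of Example \ref{ex:sum}. Then for all $g\ge2$,
\[
D_n(g)\ge d_g(\mu)\ge c\,g^{-1/(n-518)}.
\]
\end{theorem}

\begin{theorem}\label{thm:half}
For $n\ge3$ and $g\ge2$ we have $D_n(g)^2\ge\frac12-C\big(\log(ng)/n\big)^{1/8}$.
\end{theorem}

Together with Theorem \ref{thm:upper}, these give \eqref{eq:main1} and \eqref{eq:main2}. The next statement should be compared with the convex representatives of \cite{BHK} and with \cite[Theorem 3.6]{HBK}.

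\begin{corollary}
Let $n\ge519$ and $g\ge2$.
\begin{enumerate}
\item There is an embedded PL surface of unit area in $\R^n$ whose area measure has WFR distance at least $c\,g^{-1/(n-518)}$ from that of every surface of genus at most $g$.
\item If $M$ has genus at most $g$, there is $q\in L^2(M,\Lambda^2\R^n)$ with simple values, $\|q\|_{L^2}=1$ and $\int|q|q=0$, such that $\|q-q_f\|_{L^2}\ge c\,g^{-1/(n-518)}$ for every surface $f:M\to\R^n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\mu$ be as in Theorem \ref{thm:rate}. For (1), approximate $\mu$ using Theorem \ref{thm:upper} and Lemma \ref{lem:PL}, and rescale. For (2), choose $q$ of constant length with $\mu_q=\mu$ and apply \eqref{eq:L2}.
\end{proof}

\subsection{From semi-couplings to conformal forms}
From now on $M$ carries a metric of curvature $-1$. For vector-valued $1$-forms we use the real inner product
\[
\langle\omega,\omega'\rangle=\tfrac12\big(\langle\omega(e_1),\omega'(e_1)\rangle+\langle\omega(e_2),\omega'(e_2)\rangle\big).
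\]
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\|\omega\|_{H^1}^2=\|\omega\|^2+\|\nabla\omega\|^2$. Let $\Pi$ be the orthogonal projection onto the exact forms $dF$, $F\in H^1$. It acts on each component separately.

An $\R^n$-valued $L^2$ form $\beta$ is \emph{conformal} if $\beta(e_1)$ and $\beta(e_2)$ are orthogonal and of equal length almost everywhere. In that case $|\beta(e)|=|\beta|$ for all unit vectors $e$. We let $\mu_\beta$ be the image of $|\beta|^2dx$ under $\beta(e_1)\wedge\beta(e_2)/|\beta|^2$.

\begin{lemma}\label{lem:lift}
Let $\mu$ be a probability measure on $G_n$, let $g\ge2$, and let $\eps>d_g(\mu)$. Then there are a hyperbolic surface $M$ of genus $g$ and a conformal form $\beta$ on $M$ with
\[
\mu_\beta\le\mu\qquad\text{and}\qquad\|\Pi\beta\|^2\ge1-\eps^2.
\]
In particular $1-\eps^2\le\|\beta\|^2\le1$ and $\|\beta-\Pi\beta\|\le\eps$.
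\end{lemma}

\begin{proof}
By Lemma \ref{lem:PL} there is a PL surface $f$ of genus $g$ with $\WFR(\mu_f,\mu)<\eps$. The induced polyhedral metric defines a conformal structure, and we give $M$ the hyperbolic metric in this class. Then $f\in H^1$, the form $df$ is conformal, and $dA=|df|^2dx$ is the area element of $f$.

Choose a semi-coupling $(\gamma_0,\gamma_1)$ of $\mu_f$ and $\mu$ whose cost in \eqref{eq:WFR} is less than $\eps^2$. Let $r^2$ be the density of the absolutely continuous part of $\gamma_1$ with respect to $\gamma_0$, so that $\sqrt{\gamma_0\gamma_1}=r\gamma_0$. Since $T_f$ takes finitely many values and $dA$ has no atoms, there is a Borel map $P:M\to G_n$ with $(T_f,P)_\#dA=\gamma_0$. We regard $r$ as a function on $M$. Then $P_\#(r^2dA)\le\mu$.

Let $t_j=df(e_j)/|df|$, let $(p_1,p_2)$ be an oriented orthonormal basis of $P$, and put $a_{ij}=\langle t_i,p_j\rangle$. After a measurable rotation of $(p_1,p_2)$ we may assume that $a_{12}=a_{21}$ and $h:=\frac12(a_{11}+a_{22})\in[0,1]$. Then
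\[
h\ge h^2\ge a_{11}a_{22}-a_{12}^2=\langle T_f,P\rangle.
\]
Define $\beta(e_j)=r|df|\,p_j$. This form is conformal, $\mu_\beta\le\mu$, and $\langle df,\beta\rangle=hr|df|^2$. Therefore
\[
\eps^2>\|df\|^2+1-2(df,\beta)=\|df-\Pi\beta\|^2+1-\|\Pi\beta\|^2.\qedhere
\]
\end{proof}

\subsection{An uncertainty principle along the heat flow}
A $\C^m$-valued form splits orthogonally as $\omega=\omega^++\omega^-$, where $\omega^\pm(e_2)=\pm\ii\,\omega^\pm(e_1)$. This splitting is parallel. By Bochner's formula the Hodge Laplacian on $1$-forms is
\begin{equation}\label{eq:bochner}
\Delta=\nabla^*\nabla-1.
\end{equation}
Thus the heat flow $\omega_t=e^{-t\Delta}\omega$ commutes with the splitting. It also commutes with $\Pi$, is a contraction on $L^2$, and satisfies $\|\omega_1\|_{H^1}\le C\|\omega\|$.

Write $x\in\C^N\otimes\C^l$ as $(x_1,\dots,x_N)$ with $x_j\in\C^l$, and let $U$ act on the first factor. We use the two norms
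\[
|x|_+=\Big(\sum_j|x_j|^{4/3}\Big)^{3/4},\qquad|x|_-=|U^{-1}x|_+ .
\]
Both are at least the Euclidean norm $|x|$. The operator $U$ has norm $N^{-1/2}$ from $\ell^1(\C^l)$ to $\ell^\infty(\C^l)$ and norm $1$ on $\ell^2(\C^l)$. By the Riesz-Thorin theorem its norm from $\ell^{4/3}(\C^l)$ to $\ell^4(\C^l)$ is at most $N^{-1/4}$. This Hausdorff-Young inequality gives
\begin{equation}\label{eq:HY}
|\langle x,y\rangle|\le N^{-1/4}|x|_+|y|_- .
\end{equation}
We put $|\omega^\pm|_\pm=|\omega^\pm(e)|_\pm$, which does not depend on the unit vector $e$. We call $\beta$ \emph{sparse} if $|\beta^+|_+=|\beta^+|$ and $|\beta^-|_-=|\beta^-|$ almost everywhere. This means that $\beta^+$ and $U^{-1}\beta^-$ each have at most one nonzero block.

\begin{lemma}\label{lem:heat}
Let $\beta$ be a sparse $L^2$ form and let $T>0$. Denote the energies lost by the exact part and by the remainder by
\[
a=\|\Pi\beta\|^2-\|\Pi\beta_T\|^2,\qquad b=\|\beta-\Pi\beta\|^2-\|\beta_T-\Pi\beta_T\|^2,
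\]
so that $a+b=\|\beta\|^2-\|\beta_T\|^2$. Then
\begin{gather}
a-b\le4N^{-1/4}\big(e^{2T}\|\beta\|^2-\|\beta_T\|^2\big),\label{eq:heat1}\\
\int_M\big(|\beta_T^+|_+^2+|\beta_T^-|_-^2\big)\le e^{2T}\|\beta\|^2.\label{eq:heat2}
\end{gather}
\end{lemma}

\begin{remark}
Following a convex function along the heat flow is the method used for the Beurling transform by Petermichl, Nazarov and Volberg \cite{PV,NV}. Step 1 below is a variant of the $2$-uniform convexity of $\ell^p$, see \cite{BCL}. The incompatibility of sparsity in the standard and Fourier bases is familiar from Donoho and Stark \cite{DS}. What matters here is that the lemma depends neither on the genus nor on the injectivity radius of $M$.
\end{remark}

\begin{proof}
\textbf{Step 1 (Convexity).}
For $\eta>0$ put $r_j=(|x_j|^2+\eta)^{1/2}$, $S=\sum_jr_j^{4/3}$ and $\Phi(x)=S^{3/2}$. This smooth function decreases to $|x|_+^2$ as $\eta\to0$, and $D\Phi(x)[x]\le2\Phi(x)$. We claim that for all $h,h'$,
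\begin{equation}\label{eq:convex}
D^2\Phi[h,h]+D^2\Phi[h',h']\ge\tfrac12|h\pm\ii h'|_+^2 .
\end{equation}
Put $w_j=S^{1/2}r_j^{-2/3}$ and $y_j=x_j/r_j$, so that $|y_j|\le1$. Then
\[
D^2\Phi[h,h]\ge\tfrac32S^{1/2}D^2S[h,h]=2\sum_jw_j\big(|h_j|^2-\tfrac23\langle y_j,h_j\rangle^2\big).
\]
For $u=h\pm\ii h'$ and $v=h\mp\ii h'$ we have $2(|h_j|^2+|h_j'|^2)=|u_j|^2+|v_j|^2$ and
\[
\langle y_j,h_j\rangle^2+\langle y_j,h'_j\rangle^2=\tfrac14\big|y_j^*u_j+\overline{y_j^*v_j}\big|^2\le\tfrac14(|u_j|+|v_j|)^2.
\]
So the left side of \eqref{eq:convex} is at least
\[
\sum_jw_j\Big(|u_j|^2+|v_j|^2-\tfrac13(|u_j|+|v_j|)^2\Big)\ge\tfrac12\sum_jw_j|u_j|^2 .
\]
H\"older's inequality gives $\sum_j|u_j|^{4/3}\le(\sum_jr_j^{-2/3}|u_j|^2)^{2/3}S^{1/3}$, that is, $|u|_+^2\le\sum_jw_j|u_j|^2$. This proves \eqref{eq:convex}.

\medskip\noindent\textbf{Step 2 (Dissipation).}
Write $\dv\omega=\sum_j(\nabla_{e_j}\omega)(e_j)$ and $\curl\omega=d\omega(e_1,e_2)$. With $h^\pm=(\nabla_{e_1}\beta_t^\pm)(e_1)$ and $\tilde h^\pm=(\nabla_{e_2}\beta_t^\pm)(e_1)$ we have
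\begin{equation}\label{eq:divcurl}
u^\pm:=\dv\beta_t^\pm=h^\pm\pm\ii\tilde h^\pm,\qquad\curl\beta_t^\pm=\pm\ii u^\pm .
\end{equation}
Since $\Phi$ is invariant under multiplication by unit complex numbers, $\Phi(\omega^+(e))$ does not depend on the unit vector $e$ and is preserved by parallel transport. We denote it by $\Phi(\omega^+)$. For $t>0$, integration by parts with \eqref{eq:bochner} and \eqref{eq:convex} gives
\begin{align*}
\frac d{dt}\int\Phi(\beta_t^+)&=-\int\big(D^2\Phi[h^+,h^+]+D^2\Phi[\tilde h^+,\tilde h^+]\big)+\int D\Phi(\beta_t^+)[\beta_t^+]\\
&\le-\frac12\int|u^+|_+^2+2\int\Phi(\beta_t^+).
\end{align*}
The same argument applies to $U^{-1}\beta_t^-$. Multiply by $e^{2(T-t)}\ge1$, integrate in $t$, let $\eta\to0$, and use sparsity at $t=0$. The result is
\begin{equation}\label{eq:diss}
\int\big(|\beta_T^+|_+^2+|\beta_T^-|_-^2\big)+\frac12\int_0^T\!\!\int\big(|u^+|_+^2+|u^-|_-^2\big)\le e^{2T}\|\beta\|^2,
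\end{equation}
which contains \eqref{eq:heat2}.

\medskip\noindent\textbf{Step 3 (Comparison of $a$ and $b$).}
By the Hodge decomposition, and with our normalization of the norm,
\[
a=\int_0^T\!\!\int|\dv\beta_t|^2=\int_0^T\!\!\int|u^++u^-|^2,\qquad
b=\int_0^T\!\!\int|\curl\beta_t|^2=\int_0^T\!\!\int|u^+-u^-|^2 .
\]
Hence, by \eqref{eq:HY},
\[
a-b=4\int_0^T\!\!\int\langle u^+,u^-\rangle\le2N^{-1/4}\int_0^T\!\!\int\big(|u^+|_+^2+|u^-|_-^2\big).
\]
The first integral in \eqref{eq:diss} is at least $\|\beta_T\|^2$, and \eqref{eq:heat1} follows.
\end{proof}

\subsection{Thick and thin parts}
For $0<\delta\le\frac12$ let $M^{<\delta}$ be the set where the injectivity radius is less than $\delta$, and let $M^{\ge\delta}$ be its complement. We use the collar theorem \cite[Theorems 4.1.1 and 4.1.6]{Bu} in the following form. The set $M^{<\delta}$ is a disjoint union of cylinders $(-w,w)\times\R/\mathbb Z$ with metric $dr^2+\ell^2\cosh^2r\,d\theta^2$, and on each of them
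\begin{equation}\label{eq:collar}
\sinh(\inj)=\sinh(\ell/2)\cosh r .
\end{equation}
The circles $r=\text{const}$ therefore have length at most $C\delta$, and their geodesic curvature is at most $1$. Let $(e_r,e_\theta)$ be the orthonormal frame of these coordinates.

\begin{lemma}\label{lem:cells}
Let $M$ be hyperbolic of genus $g$, let $0<\delta\le\frac12$, and let $\omega$ be a smooth $\C^m$-valued $1$-form.
\begin{enumerate}
\item On $M^{\ge\delta}$ there are a measurable oriented orthonormal frame $(e_1,e_2)$ and a form $\hat\omega$ with $\|\omega-\hat\omega\|_{L^2(M^{\ge\delta})}\le C\delta\|\omega\|_{H^1}$, such that $\hat\omega(e_1)$ and $\hat\omega(e_2)$ take values in a set $Z\subset\C^m$ of at most $32g\delta^{-2}$ elements.
\item If $\omega$ is exact, then $\|\omega(e_\theta)\|_{L^2(M^{<\delta})}\le C\delta\|\omega\|_{H^1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a maximal $\delta$-separated subset of $M^{\ge\delta}$. The discs of radius $\delta$ around its points are embedded and cover $M^{\ge\delta}$. The concentric discs of radius $\delta/2$ are disjoint, and $M$ has area $4\pi(g-1)$. So there are at most $16g\delta^{-2}$ discs, and each point lies in at most $C$ of them. On each disc choose a frame by radial parallel transport, so that $|\nabla e_j|\le C$, and replace $\omega(e_j)$ by its mean over the disc. Assign each point of $M^{\ge\delta}$ to one disc containing it. The Poincar\'e inequality, applied componentwise and summed over the discs, gives (1).

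If $\omega$ is exact, then $\omega(e_\theta)$ has mean zero on each circle $r=\text{const}$. Its derivative along the circle is at most $C(|\nabla\omega|+|\omega|)$. Wirtinger's inequality gives (2).
\end{proof}

\subsection{The lower bound in fixed dimension}
\begin{proof}[Proof of Theorem \ref{thm:rate}]
We may assume that $d_g(\mu)<\frac12$. Fix $\eps$ with $d_g(\mu)<\eps\le\frac12$, and take $M$ and $\beta$ from Lemma \ref{lem:lift}. Since $\mu_\beta\le\mu$, the form $\beta$ takes values in $\C^N\oplus\C^k$, and at almost every point it equals $\beta^+$ or $\beta^-$. Let $s:M\to\{\pm1\}$ record which, with $s=1$ where $\beta=0$. The $\C^N$-component $\alpha$ of $\beta$ is sparse, with $l=1$, and $|\beta|=\sqrt2\,|\alpha|$. Write $\Pi\beta=dF$.

\medskip\noindent\textbf{Step 1 (Regularity of the first component).}
Apply Lemma \ref{lem:heat} to $\alpha$ with $T=\eps^2$. We have $b\le\|\beta-\Pi\beta\|^2\le\eps^2$, and $\kappa=4\cdot257^{-1/4}$ is less than $1$. By \eqref{eq:heat1},
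\[
a+b\le2\eps^2+\kappa(a+b)+\kappa(e^{2T}-1).
\]
Thus $\|\alpha\|^2-\|\alpha_T\|^2=a+b\le C\eps^2$. For $x\ge0$, both $(1-e^{-x})^2$ and $2xe^{-2x}$ are at most $1-e^{-2x}$. The spectral theorem and \eqref{eq:bochner} now give
\begin{equation}\label{eq:step1}
\|\alpha-\alpha_T\|\le C\eps,\qquad\|\alpha_T\|_{H^1}\le C.
\end{equation}

\medskip\noindent\textbf{Step 2 (Regularity of the sign).}
We construct a Lipschitz function $\chi:M\to[-1,1]$ with
\begin{equation}\label{eq:chi}
|d\chi|\le C/\eps,\qquad\|(\chi-s)\beta\|\le C\eps,\qquad\big\||d\chi|\,\beta\big\|\le C.
\end{equation}
Let $\rho=s|\alpha|=|\alpha^+|-|\alpha^-|$ and $\tilde\rho=|\alpha_T^+|-|\alpha_T^-|$. By \eqref{eq:step1}, $\|\rho-\tilde\rho\|\le C\eps$ and $\|\nabla\tilde\rho\|\le C$. Let $\pi_x$ be the projection to $M$ of the normalized area measure on the disc of radius $\eps$ around a lift of $x$ to the hyperbolic plane. Since the geodesic flow preserves the Liouville measure,
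\[
\Big(\iint|\rho(x)-\rho(y)|^2\,d\pi_x(y)\,dx\Big)^{1/2}\le2\|\rho-\tilde\rho\|+\eps\|\nabla\tilde\rho\|\le C\eps .
\]
Put $\chi_0(x)=\int s\,d\pi_x$. This function is $C/\eps$-Lipschitz, being an average of a bounded function over discs of radius $\eps$. If $s(x)\ne s(y)$, then $|\rho(x)|\le|\rho(x)-\rho(y)|$. Hence
\[
|\chi_0(x)-s(x)|\,|\rho(x)|\le2\int|\rho(x)-\rho(y)|\,d\pi_x(y),
\]
and so $\|(\chi_0-s)\beta\|\le C\eps$.

Let $\chi$ be $2\chi_0$ truncated to $[-1,1]$. Then $|\chi-s|\le2|\chi_0-s|$. Moreover $d\chi=0$ where $|\chi_0|>\frac12$, so $|d\chi|\le C\eps^{-1}|\chi_0-s|$ almost everywhere. This proves \eqref{eq:chi}.

\medskip\noindent\textbf{Step 3 (Regularity of the whole form).}
The operator $H\omega=\omega^+-\omega^-$ is $\ii$ times the Hodge star. It is a pointwise isometry, and $H\,dF$ is orthogonal to all exact forms. Since $\beta=sH\beta$, every $\phi\in H^1(M,\C^{N+k})$ satisfies
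\[
(dF,d\phi)=(\beta,d\phi)=\big(H\beta,(s-\chi)\,d\phi\big)-\big(H\beta,\phi\,d\chi\big)+\big(H(\beta-dF),d(\chi\phi)\big).
\]
By \eqref{eq:chi} and $\|\beta-dF\|\le\eps$ we obtain
\begin{equation}\label{eq:weak}
|(dF,d\phi)|\le C\big(\eps\|d\phi\|+\|\phi\|\big).
\end{equation}
Write $F=F_0+F_1$, where $F_0$ is the projection of $F$ to the Laplace eigenfunctions with eigenvalue at most $\eps^{-2}$. Since $\|F_1\|\le C\eps\|dF_1\|$, the choice $\phi=F_1$ in \eqref{eq:weak} gives $\|dF_1\|\le C\eps$. Since $\eps\|d\Delta F_0\|\le\|\Delta F_0\|$, the choice $\phi=\Delta F_0$ gives $\|\Delta F_0\|\le C$. By \eqref{eq:bochner}, the smooth exact form $\omega=dF_0$ therefore satisfies
\begin{equation}\label{eq:step3}
\|\beta-\omega\|\le C\eps,\qquad\|\omega\|_{H^1}\le C.
\end{equation}

\medskip\noindent\textbf{Step 4 (Counting tangent planes).}
Apply Lemma \ref{lem:cells} to $\omega$ with $\delta=\eps$. As $|\beta|=|\beta(e_\theta)|$ on the thin part, \eqref{eq:step3} gives
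\[
\|\beta\|_{L^2(M^{<\eps})}+\|\beta-\hat\omega\|_{L^2(M^{\ge\eps})}\le C\eps .
\]
For $P=\pm[z]$ let $d_Z(P)=\min_{\zeta\in Z}\dist(z,\C\zeta)\le1$. At a point of $M^{\ge\eps}$ where $\beta$ has image $P$, we have $|\beta|\,d_Z(P)\le|\beta(e_1)-\hat\omega(e_1)|$. Hence $\int d_Z^2\,d\mu_\beta\le C\eps^2$. The positive measure $\mu-\mu_\beta$ has mass at most $\eps^2$, so also $\int d_Z^2\,d\mu\le C\eps^2$. By Markov's inequality there is an absolute constant $C_2$ with
\begin{equation}\label{eq:markov}
\mu\{d_Z\le C_2\eps\}\ge\tfrac12 .
\end{equation}

Now fix a complex line, and fix the sign and the index $J$ in Example \ref{ex:sum}. Suppose that the vectors $z,z'$ corresponding to $\xi,\xi'$ both lie within distance $r$ of the line. Then $|z-\lambda z'|\le2\sqrt2\,r$ for some $|\lambda|=1$. The two components give $|1-\lambda|\le4r$ and $|\xi-\lambda\xi'|\le4r$, so $|\xi-\xi'|\le8r$. A cap of Euclidean radius $t$ in $S^{2k-1}$ has normalized measure at most $t^{2k-1}$. Thus $\mu\{d_Z\le r\}\le\#Z\,(8r)^{2k-1}$, and \eqref{eq:markov} yields
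\[
\tfrac12\le32\,g\,\eps^{-2}(8C_2\eps)^{2k-1}.
\]
Since $2k-3\ge n-518\ge1$, it follows that $\eps\ge c\,g^{-1/(2k-3)}\ge c\,g^{-1/(n-518)}$. Letting $\eps$ decrease to $d_g(\mu)$ completes the proof.
\end{proof}

\subsection{The sharp constant in high dimension}
\begin{proof}[Proof of Theorem \ref{thm:half}]
Let $\vartheta=\log(ng)/n$. We may assume that $\vartheta$ is smaller than a suitable absolute constant, since the statement is trivial otherwise. Put
\[
N=\lfloor\vartheta^{-1/2}\rfloor,\qquad l=\lfloor n/(2N)\rfloor,\qquad\delta=N^{-1/2}.
\]
Then $\delta\le\frac12$ and $l\ge2$, and both $\delta^2$ and $\log(g/\delta)/l$ are at most $C\vartheta^{1/2}$.

Let $\mu$ be the measure of Example \ref{ex:tensor}. By Lemma \ref{lem:lift} it suffices to show that $\|\Pi\beta\|^2\le\frac12+C\vartheta^{1/8}$ for every conformal form $\beta$ with $\mu_\beta\le\mu$ on a hyperbolic surface of genus $g$. Such a form is sparse and has $\|\beta\|\le1$. Let $\alpha=e^{-\Delta}\beta$. Lemma \ref{lem:heat} with $T=1$ gives $2a\le1-\|\alpha\|^2+4e^2N^{-1/4}$, and therefore
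\begin{equation}\label{eq:high}
\|\Pi\beta\|^2\le\tfrac12+C\vartheta^{1/8}+\|\Pi\alpha\|^2-\tfrac12\|\alpha\|^2 .
\end{equation}

\begin{claim}\label{cl:thick}
$\|\alpha\|_{L^2(M^{\ge\delta})}^2\le C\vartheta^{1/4}$.
\end{claim}

\noindent\textit{Proof of Claim \ref{cl:thick}:}
Let $\omega_t$ be the heat flow of $\mathbf 1_{M^{\ge\delta}}\alpha$, and put $\omega=\omega_1$. The quantity to be estimated is $(\beta,\omega)$, and $\|\omega\|_{H^1}\le C$. Let $\varphi=\dist(\cdot,M^{\ge\delta})$. By \eqref{eq:bochner},
\[
\frac d{dt}\int e^{2\varphi}|\omega_t|^2\le\int e^{2\varphi}\big(-2|\nabla\omega_t|^2+4|\nabla\omega_t||\omega_t|+2|\omega_t|^2\big)\le4\int e^{2\varphi}|\omega_t|^2 ,
\]
so $\int e^{2\varphi}|\omega|^2\le e^4$. By \eqref{eq:collar}, on $M^{<\delta^2}$ we have $e^\varphi\ge\sinh(\delta)/\sinh(\delta^2)\ge1/\delta$. Hence $M^{<\delta^2}$ contributes at most $C\delta$ to $(\beta,\omega)$.

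On $M^{\ge\delta^2}$ we replace $\omega$ by the form $\hat\omega$ of Lemma \ref{lem:cells}. The error is at most $C\delta^2$, and $\#Z\le32g\delta^{-4}$. For $P=\pm[z]$ let $m_Z(P)$ be the largest length of the projection of $z$ to $\C\zeta$, $\zeta\in Z$. Where $\beta$ has image $P$, we have $|\langle\beta,\hat\omega\rangle|\le m_Z(P)|\beta||\hat\omega|$. Using $\mu_\beta\le\mu$ we get
\[
(\beta,\omega)\le C\delta+C\Big(\int m_Z^2\,d\mu\Big)^{1/2}.
\]
For $\zeta'\in\C^l$ with $|\zeta'|\le1$ and $t\in[0,1]$, the probability that $|\xi^*\zeta'|^2>t$ is at most $(1-t)^{l-1}$. Conditioning on the sign and on $J$ gives $\mu\{m_Z^2>t\}\le\#Z\,e^{-(l-1)t}$. Hence
\[
\int m_Z^2\,d\mu\le\frac{1+\log\#Z}{l-1}\le C\vartheta^{1/2},
\]
and the claim follows.

\begin{claim}\label{cl:thin}
$\|\Pi\alpha\|^2\le\frac12\|\alpha\|^2+C\vartheta^{1/8}$.
\end{claim}

\noindent\textit{Proof of Claim \ref{cl:thin}:}
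The form $\psi=\Pi\alpha$ is smooth and exact, with $\|\psi\|_{H^1}\le C$. In $\|\psi\|^2=(\alpha,\psi)$ we estimate the thick part by Claim \ref{cl:thick}, and the $e_\theta$-component on the thin part by Lemma \ref{lem:cells}(2). This leaves
\[
\|\psi\|^2\le C\vartheta^{1/8}+\frac12\int_{M^{<\delta}}\langle\alpha(e_r),\psi(e_r)\rangle\le C\vartheta^{1/8}+\frac14\int_{M^{<\delta}}|\alpha(e_r)|^2+\frac12\|\psi\|^2 .
\]
By \eqref{eq:HY},
\[
|\alpha(e_r)|^2=|\alpha|^2+2\langle\alpha^+(e_r),\alpha^-(e_r)\rangle\le|\alpha|^2+N^{-1/4}\big(|\alpha^+|_+^2+|\alpha^-|_-^2\big).
\]
By \eqref{eq:heat2}, the integral of the right side is at most $\|\alpha\|^2+e^2N^{-1/4}$. This proves Claim \ref{cl:thin}, and inserting it into \eqref{eq:high} proves the theorem.
\end{proof}

\section{Conclusion}
The identity between the SRNF and WFR distances holds in every codimension, but its consequence in $\R^3$, that every closed surface can be traded for a sphere, does not extend to high codimension. For $n\ge519$ no finite genus suffices to approximate all closed measures. The genus required is bounded above and below by powers of the inverse error, with exponents linear in $n$. If the genus is subexponential in $n$, the worst-case error tends to $1/\sqrt2$, the bound that doubly covered triangles already achieve.

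\medskip\noindent\textbf{Open Questions and Future Work:}
Our lower bounds say nothing about small codimension. The dimension threshold comes from the condition $4N^{-1/4}<1$ in the application of Lemma \ref{lem:heat}, and we do not expect it to be optimal. What is the smallest $n$ with $D_n(0)>0$, and is $D_4(0)=0$? We have also not determined the exact exponent in \eqref{eq:main1}. Finally, as $n\to\infty$, our bounds give $D_n(g)\to1/\sqrt2$ when $\log g=o(n)$, and $D_n(g)\to0$ when $\log g\ge4n\log n$. It would be interesting to locate the transition between these two regimes.

\end{document}
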